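\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\fr}[1]{\langle #1\rangle}

\title{Is averaging over traffic regimes safe?\\
Delay bounds for gap acceptance with platooning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the flow on a major road alternates between several regimes, the delay on a
minor road can be estimated by treating each regime separately and averaging the
results. This rule is known to be inexact. We ask whether its error is on the safe
side. For drivers with a constant or a consistent critical headway, we prove that it
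is, in increasing convex order, if the major stream is a Markov modulated Poisson
process whose time-reversed background process is stochastically monotone. This
includes every model with two phases. For other background processes the rule can
underestimate the mean delay. For a constant critical headway and batch Poisson
arrivals on the minor road, we determine the correction that is needed: after the
flow in each regime is \emph{doubled}, the rule bounds the mean waiting time and the
mean sojourn time from above for every stationary Cox stream on the major road. No
smaller factor has this property, whatever the batch size distribution (with finite
variance). These steady-state bounds are finite only if all the regimes, doubled
where required, are stable. For inconsistent drivers we give a two-phase example in
which no factor suffices.
\end{abstract}

\section{Introduction}

In a gap acceptance model, a driver on a minor road waits until the traffic on a
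major road leaves him a gap of length at least $T$, his \emph{critical headway}. It
is customary to consider three types of behavior \cite{HW}. The critical headway may
be one constant for all drivers (B$_1$), it may be drawn anew at each attempt
(\emph{inconsistent} behavior, B$_2$), or it may be drawn once by each driver
(\emph{consistent} behavior, B$_3$). If the major stream is Poisson with rate $q$,
the mean waiting time $w(q)$ is given by a formula of Pollaczek--Khinchine type.

Abhishek, Boon and N\'u\~nez-Queija \cite{ABN} derived the waiting time and sojourn
time distributions under \emph{Markov platooning}, where the major stream is a Markov
modulated Poisson process (MMPP) that has rate $q_i$ during a fraction $\pi_i$ of the
time. They offer their model as a replacement for a much simpler rule found in
traffic manuals, which is to average a performance measure over the regimes (see also
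\cite{Wu}). For the waiting time, this rule gives
\begin{equation}\label{rule}
\sum_{i}\pi_i\,w(q_i).
\end{equation}
It was shown in \cite{ABMN} that averages of this kind can misjudge the capacity. To
our knowledge, nobody has asked about the \emph{sign} of the error in the delay. If an
intersection meets a delay target according to \eqref{rule}, does it really meet it?
If not, by how much must the flows be inflated to obtain a guarantee?

The closest earlier work concerns ordinary single server queues in which the arrival
rate of the customers is modulated. For these, Rolski \cite{R81,R86} proved that the
mean workload is at least its value at the average rate, as Ross \cite{Ross} had
conjectured, and at most the average of its values at the frozen rates. Both bounds
hold for every stationary ergodic intensity. Monotonicity in the speed of modulation
holds under further assumptions, such as stochastic monotonicity \cite{BR,CCP}; see
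\cite{Les} for a survey. Shmalo \cite{Shm} recently disproved it in general, using
cyclic chains and nearly constant service times.

The upper bound of Rolski rests on supermodularity: an extra customer does more harm
when other customers are present. Cars on a major road do not have this property,
because each of them forces the driver at the stop line to start again, as in the
restart model of \cite{AFLRS}. Take $T=1$ and a lone driver who arrives at time $0$.
Cars at times $0<u<v<1$ delay him by $u$ and by $v$ separately, and by only $v$
together. Cars at times $u<1<v<u+1$ delay him by $u$ and by $0$ separately, and by $v$
together. Thus the interaction has no fixed sign. Indeed, Example~2 of \cite{ABN}
shows numerically that the analogue of Rolski's lower bound is false.

We determine what becomes of the upper bound. First, for B$_1$ and B$_3$ it survives,
in increasing convex order, when the platooning is monotone in the sense of
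Definition~\ref{def:mon} (Theorem~\ref{thm:mon}). The proof uses an identity for the
remaining service time in place of supermodularity. Second, for B$_1$ and an arbitrary
stationary intensity $q(t)$, we prove that
\[
\E[W]\le \E\big[w(2q(0))\big]
\]
(Theorem~\ref{thm:two}). Third, the constant $2$ cannot be lowered, even for MMPPs
(Theorem~\ref{thm:sharp}). In particular \eqref{rule} is not always safe. The constant
has a simple origin. A car from a light Poisson stream costs a queue about half a
critical headway, whereas a nearly periodic intensity can time the cars so that they
cost almost a whole one.

Section~\ref{sec:model} describes the model. Section~\ref{sec:main} contains the three
theorems, followed by a counterexample for B$_2$. In Section~\ref{sec:num} we compare
the first bound with the exact values reported in \cite{ABN}.

\section{The gap acceptance queueing model}\label{sec:model}

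\subsection{Model description}

We speak of \emph{drivers} on the minor road and of \emph{cars} on the major road.
Drivers arrive in batches at the epochs of a Poisson process with rate $\lambda>0$, and
are served in order of arrival. The batch sizes are i.i.d.\ copies of $B\ge1$, with
$\E[B^2]<\infty$. We write
\[
\Lambda=\lambda\E[B],\qquad \delta=\frac{\E[B(B-1)]}{2\E[B]}.
\]
The cars form a Cox process with a stationary, measurable intensity $q(t)\ge0$ of
finite mean $\bar q$. That is, given $q(\cdot)$, they form a Poisson process with this
intensity. The cars, the arrivals of the drivers and the critical headways are
independent. Under Markov platooning $q(t)=q_{J(t)}$, where $q_1\le\dots\le q_N$ and
the background process $J$ is a stationary irreducible Markov chain with generator
$Q=[\mu_{ij}]$ and invariant distribution $\pi$.

As in \cite{ABN}, a service consists of scanning for a gap and then crossing, and the
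crossing takes one critical headway. Under B$_1$ and B$_3$, a driver with critical
headway $T>0$ who reaches the stop line at time $u$ therefore leaves at time
\begin{equation}\label{f}
f_T(u)=\min\{v\ge u+T:\ \text{no car passes in }(v-T,v)\}.
\end{equation}
If driver $k$ arrives at time $a_k$ and has critical headway $T_k$, his departure time
is $D_k=f_{T_k}(\max\{a_k,D_{k-1}\})$. The value $f_T(u)$ increases with $u$, and it
increases when cars are added. (Increasing and decreasing are meant in the weak sense
throughout.) Behavior B$_2$ appears only in Section~\ref{sec:B2}.

\begin{definition}[Monotone platooning]\label{def:mon}
Markov platooning is \emph{monotone} if the time-reversed background process, which
has rates $\pi_j\mu_{ji}/\pi_i$, is stochastically monotone. This means that two
copies of it, started in phases $i<j$, can be coupled so that the first never exceeds
the second.
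\end{definition}

\subsection{Waiting time and sojourn time}

Tag an arbitrary driver, and suppose that his $k$-th predecessor arrived $t_k$ time
units before him. We put $t_{-1}=t_0=0$. If only his $n$ most recent predecessors are
admitted, his waiting time (until he reaches the stop line) and his sojourn time
increase with $n$. Following Loynes \cite{Loy}, we define the steady-state waiting time
$W$ and sojourn time $S$ as their limits in $[0,\infty]$.

We write $\E_q$ and $\P_q$ when the cars form a Poisson process with constant rate $q$.
The service times are then independent, and by \eqref{f} they are stochastically
increasing in $q$. For a given $T$, the service time $G$ has the well-known transform
(see, e.g., \cite{ABMN})
\begin{equation}\label{LST}
\tilde G(\omega)=\E_q[e^{-\omega G}]=\frac{\omega+q}{\omega e^{(\omega+q)T}+q},
\end{equation}
and its first two moments are
\begin{equation}\label{mom}
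m_1(q)=\frac{e^{qT}-1}{q},\qquad m_2(q)=\frac{2e^{qT}(e^{qT}-1-qT)}{q^2}.
\end{equation}
For B$_3$ these moments are averaged over $T$. The standard formula for the $M^X/G/1$
queue gives
\begin{equation}\label{PK}
w(q):=\E_q[W]=\frac{\delta m_1(q)+\Lambda m_2(q)/2}{1-\Lambda m_1(q)},\qquad
s(q):=\E_q[S]=w(q)+m_1(q),
\end{equation}
both being infinite if $\Lambda m_1(q)\ge1$. For B$_1$, the functions $m_1$ and $m_2$,
and hence $w$ and $s$, are power series in $q$ with nonnegative coefficients. So $w$
and $s$ are increasing and convex, with values in $(0,\infty]$.

\section{Averaging over traffic regimes}\label{sec:main}

\subsection{$\mathbf{B_1}$ and $\mathbf{B_3}$ (Monotone platooning)}

The first result holds driver by driver, so that it needs neither stability nor
Poisson arrivals on the minor road.

\begin{theorem}\label{thm:mon}
Assume monotone Markov platooning. Let $n$ drivers arrive at an empty minor road at
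fixed times $0=a_1\le\dots\le a_n$, with fixed critical headways $T_1,\dots,T_n$. Then,
for every real $c$,
\begin{equation}\label{finite}
\E[(D_n-c)^+]\le\sum_{i=1}^N\pi_i\,\E_{q_i}[(D_n-c)^+].
\end{equation}
Consequently, for behavior types B$_1$ and B$_3$ and every increasing convex function
$g:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{icx}
\E[g(W)]\le\sum_{i=1}^N\pi_i\,\E_{q_i}[g(W)],\qquad
\E[g(S)]\le\sum_{i=1}^N\pi_i\,\E_{q_i}[g(S)].
\end{equation}
\end{theorem}

We need the following identity, which measures what an attempt in progress is worth.

\begin{lemma}\label{lem:res}
Let the cars be Poisson with rate $q$. For $0\le b\le T$, let $G(b)$ be the remaining
service time of a driver whose current attempt has lasted $b$, so that $G(0)=G$ and
$G(T)=0$. If $\Psi$ is convex and Lipschitz, with right derivative $\Psi'$, then
\[
\E_q[\Psi(G(b))]-\Psi(0)=\int_b^T e^{qu}\,\E_q[\Psi'(G-u)]\dd u .
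\]
\end{lemma}

\begin{proof}
Conditioning on the first car gives
\[
1-\E_q[e^{-\omega G(b)}]
=\big(1-e^{-(\omega+q)(T-b)}\big)\,\frac{\omega+q-q\tilde G(\omega)}{\omega+q}.
\]
By \eqref{LST}, $\omega+q-q\tilde G(\omega)=\omega\tilde G(\omega)e^{(\omega+q)T}$.
Hence, for $\omega>0$,
\[
\frac{1-\E_q[e^{-\omega G(b)}]}{\omega}
=\tilde G(\omega)\int_b^Te^{(\omega+q)u}\dd u
=\int_b^Te^{qu}\,\E_q[e^{-\omega(G-u)}]\dd u .
\]
The measures $\P_q(G(b)>x)\dd x$ and $\int_b^Te^{qu}\,\P_q(G-u\in{\rm d}x)\dd u$ on
$[0,\infty)$ thus have the same Laplace transform, and are equal. It remains to
integrate $\Psi'$ against both.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mon}]
Put $\varphi(x)=(x-c)^+$ and $L_k=T_1+\dots+T_k$, with $L_0=0$. Let $n(t)$ be the
number of drivers who have arrived by time $t$. We follow the \emph{progress} $Y(t)$,
which is the sum of the critical headways of the departed drivers and the duration of
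the current attempt. It starts at $0$ and grows at unit speed whenever it is below
$L_{n(t)}$. When a car passes, it drops to the largest $L_k$ that does not exceed it.
It reaches $L_n$ at time $D_n$.

\emph{Step 1: given $J(t)=i$, the progress $Y(t)$ is stochastically decreasing in $i$.}
Both the growth and the drops preserve the order of two trajectories. So $Y(t)$
decreases when cars are added. Given $J(t)=i$, the process $(J(t-u))_{0\le u\le t}$ is
the reversed chain started in $i$. The claim follows by coupling two such chains as in
Definition~\ref{def:mon}, and thinning the cars of the upper one.

\emph{Step 2: progress is worth more in heavier traffic.} For $0\le y\le L_{n(t)}$,
define
\[
h_q(t,y)=\E_q\big[\varphi(\max\{D_n,t\})-\varphi(t)\,\big|\,Y(t)=y\big].
\]
For each $q$ this function is bounded, and it vanishes at $y=L_n$. We claim that
\begin{equation}\label{diff}
y\mapsto h_{q'}(t,y)-h_q(t,y)\ \text{ is decreasing whenever }q'\ge q .
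\end{equation}
Fix $1\le k\le n(t)$, and let $G_l$ be the service time of driver $l$. If driver $k$
leaves at time $x$, then $D_n$ is the largest of $x+G_{k+1}+\dots+G_n$ and the numbers
$a_l+G_l+\dots+G_n$, $k<l\le n$. The mean $\Psi_q(x)$ of $\varphi(D_n)$ is therefore
convex and Lipschitz in $x$. With the convention $a_{n+1}=c$, its right derivative is
\[
\Psi_q'(x)=\P_q\big(x+G_{k+1}+\dots+G_{l-1}\ge a_l\ \text{ for all }k<l\le n+1\big).
\]
For $0\le b\le T_k$ we have $h_q(t,L_{k-1}+b)=\E_q[\Psi_q(t+G_k(b))]-\varphi(t)$. By
Lemma~\ref{lem:res}, the difference $h_q(t,L_{k-1}+b)-h_q(t,L_k)$ equals
\[
\int_b^{T_k}e^{qu}\,
\P_q\big(t-u+G_k+\dots+G_{l-1}\ge a_l\ \text{ for all }k<l\le n+1\big)\dd u .
\]
Both factors of the integrand increase with $q$. This proves \eqref{diff} on each
closed interval $[L_{k-1},L_k]$, and hence on $[0,L_{n(t)}]$.

\emph{Step 3: a formula for the error.} Let $\sigma_0=0$, and let
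$\sigma_1<\sigma_2<\cdots$ be the jump times of $J$ after time $0$. Let $D_n^{[m]}$ be
the departure time of driver $n$ if the background process is frozen at time
$\sigma_m$. We construct all these systems by thinning one Poisson process with rate
$q_N$. Then $D_n^{[m]}\to D_n$ almost surely, and all these times are bounded by the
departure time in the unthinned stream, which is integrable. Moreover,
$\E[\varphi(D_n^{[0]})]$ is the right side of \eqref{finite}.

Up to time $\sigma_m$, the systems $m-1$ and $m$ agree with the original one.
Afterwards they have the constant rates $q(\sigma_m-)$ and $q(\sigma_m)$. So
\[
\E[\varphi(D_n^{[m]})]-\E[\varphi(D_n^{[m-1]})]
=\E\big[h_{q(\sigma_m)}(\sigma_m,Y(\sigma_m))-h_{q(\sigma_m-)}(\sigma_m,Y(\sigma_m))\big].
\]
We sum over $m$ and apply the compensation formula to the jumps of $J$. This is allowed
because the terms are bounded and vanish after time $D_n$. Since the rows of $Q$ sum to
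zero, the result is
\begin{equation}\label{error}
\E[\varphi(D_n)]-\sum_i\pi_i\E_{q_i}[\varphi(D_n)]
=\int_0^\infty\sum_{i,j}\pi_i\mu_{ij}F_t(i,j)\dd t,
\end{equation}
where $F_t(i,j)=\E[h_{q_j}(t,Y(t))\mid J(t)=i]$.

\emph{Step 4: the sign of the error.} By Step 1 and \eqref{diff}, the difference
$F_t(i,j+1)-F_t(i,j)$ increases with $i$. Hence $F_t(i,j)$ is the sum of a function of
$i$, a function of $j$, and a nonnegative combination of the indicators
$1_{\{i\ge k,\,j\ge l\}}$. The first two parts contribute nothing to \eqref{error},
because $Q\mathbf 1=0$ and $\pi Q=0$. For the same reasons,
\[
\sum_{i\ge k,\,j\ge l}\pi_i\mu_{ij}
=-\sum_{i\ge k,\,j<l}\pi_i\mu_{ij}
=-\sum_{i<k,\,j\ge l}\pi_i\mu_{ij}.
\]
The second sum has no diagonal term if $k\ge l$, and the third has none if $k<l$. So
each indicator makes a nonpositive contribution, and \eqref{finite} follows.

Finally, for $c\ge0$, the sojourn time of driver $n$ exceeds $c$ by $(D_n-a_n-c)^+$. The
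waiting time of a next driver, arriving at time $a$, exceeds $c$ by $(D_n-a-c)^+$. We
apply \eqref{finite} to the tagged driver and finitely many predecessors, conditionally
on their arrival times and critical headways. Monotone convergence gives \eqref{icx}
for $g(x)=(x-c)^+$. A general $g$ is a constant plus a positive mixture of such
functions.
\end{proof}

\noindent\textbf{Special case:} A birth--death process is its own time reversal, and it
is stochastically monotone because two independent copies cannot pass each other
without meeting. So Theorem~\ref{thm:mon} applies whenever the traffic moves only
between regimes of adjacent intensity. In particular, it applies to every model with
$N=2$, which is the case used in all numerical examples of \cite{ABN}.

\begin{remark}
The bound \eqref{rule} is the best one that depends on the monotone platooning only
through $\pi$ and $q_1,\dots,q_N$. Indeed, replace $Q$ by $\kappa Q$ and let
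$\kappa\downarrow0$. For fixed arrival times and critical headways, the right side of
\eqref{error} is $O(\kappa)$. Fatou's lemma gives
$\liminf\E[W]\ge\sum_i\pi_iw(q_i)$, and by Theorem~\ref{thm:mon} this is the limit.
\end{remark}

\subsection{$\mathbf{B_1}$ (Arbitrary platooning)}\label{sec:two}

We now drop both monotonicity and the Markov property.

\begin{theorem}\label{thm:two}
For behavior type B$_1$ and every stationary intensity $q(t)$,
\[
\E[W]\le\E[w(2q(0))],\qquad \E[S]\le\E[s(2q(0))].
\]
In particular, $\E[W]\le\sum_i\pi_iw(2q_i)$ for every MMPP.
\end{theorem}

In this subsection and the next we take $T=1$ as the unit of time. To prove the theorem
we may assume that $\bar q>0$ and $\E[w(2q(0))]<\infty$. Then $\Lambda<1$ and $q(0)$ is
bounded.

We compare the queue with a slotted one, in which every failed attempt takes a full
time unit. Rolski's method \cite{R86} can be applied to the slotted queue. This alone is
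not enough: for a small rate $q$, the slotted service time has second moment
$1+3q+O(q^2)$, whereas $m_2(2q)=1+\frac83q+O(q^2)$. We recover the difference by
estimating the time that is lost in rounding to slots.

The first step is a time reversal. Reflect the cars in the origin, which gives the Cox
process with intensity $q(-t)$. Let $\Sigma_k$ be the time of the $k$-th departure in
the reflected stream if infinitely many drivers are present at time $0$, and let
$\Sigma_0=0$. This sequence is independent of $(t_k)$. Define
\[
M_d=\sup_{k\ge0}\,(\Sigma_k-t_{k-d}),\qquad d=0,1 .
\]

\begin{lemma}\label{lem:dual}
$W$ is distributed as $M_0$, and $S$ is distributed as $M_1$.
\end{lemma}

\begin{proof}
Let the tagged driver arrive at time $0$, admit $n$ predecessors, and let $x\ge0$. He
waits at most $x$ if and only if there are $n$ disjoint car-free open intervals of
length $1$, of which the $k$-th from the right lies in $(-t_k,x)$. Indeed, the actual
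crossings provide such intervals if he waits at most $x$. Conversely, given such
intervals, induction with \eqref{f} shows that each predecessor leaves no later than
the end of his interval.

Such intervals exist if and only if we obtain them by working backwards from $x$ and
placing each one as late as possible. The $k$-th interval then starts at
$x-\Sigma_k^x$, where by stationarity $(\Sigma_k^x)$ is distributed as $(\Sigma_k)$. So
the condition reads $\max_{0\le k\le n}(\Sigma_k^x-t_k)\le x$, and we let $n\to\infty$.
For $S$, we apply the same argument to a fictitious driver who arrives directly behind
the tagged one.
\end{proof}

From now on, cars are those of the reflected stream. Let $I_j=1$ if no car passes in
the slot $(j-1,j)$, and $I_j=0$ otherwise. Let $\hat\Sigma_k$ be the index of the
$k$-th car-free slot, with $\hat\Sigma_0=0$, and put
$\hat M_d=\sup_{k\ge0}(\hat\Sigma_k-t_{k-d})$. By \eqref{f} and induction,
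$\Sigma_k\le\hat\Sigma_k$. Since $\hat\Sigma_k$ is an integer, we even have
\begin{equation}\label{ceil}
\lceil\Sigma_k\rceil\le\hat\Sigma_k .
\end{equation}
Given the intensity, the $I_j$ are independent with means $e^{-R_j}$, where
$R_j=\int_{j-1}^jq(-t)\dd t$. Each $R_j$ is distributed as $R:=R_1$.

If the intensity is a constant $x$, the increments of $\hat\Sigma_k$ are independent
and geometric, with first two moments $e^x$ and $e^{2x}(2-e^{-x})$. By the $M^X/G/1$
formula, $\hat M_d$ then has mean $\hat w(x)+de^x$, where
\[
\hat w(x)=\frac{\delta e^x+\Lambda e^{2x}(2-e^{-x})/2}{1-\Lambda e^x}
\]
if $\Lambda e^x<1$, and $\hat w(x)=\infty$ otherwise.

\begin{lemma}\label{lem:slot}
For $d=0,1$ we have $\E[\hat M_d]\le\E[\hat w(R)+de^R]$.
\end{lemma}

\begin{proof}
The variable $\hat M_d$ need not be supermodular in the $I_j$, so we first pass to a
queue length, as in Little's law. Let $0<x_1\le x_2\le\cdots$ be the arrival times of
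the drivers in an independent, time-stationary copy of the minor stream, and let $A(v)$
be their number in $(0,v]$. Call $m\ge1$ \emph{late} if $x_{m+k-d}\le\hat\Sigma_k$ for
some $k\ge1$. Seen from an arbitrary driver, the distances to his successors have the
same law as $(t_k)$. By Campbell's formula, the expected number of late indices is
therefore
\[
\Lambda\int_0^\infty\P\big(x+t_{k-d}\le\hat\Sigma_k\text{ for some }k\ge1\big)\dd x
=\Lambda\E[\hat M_d].
\]
On the other hand, $m$ is late if and only if $m\le A(\hat\Sigma_k)-k+d$ for some
$k\ge1$. Since $I_1+\dots+I_j=k-1$ for $\hat\Sigma_{k-1}\le j<\hat\Sigma_k$, the number
of late indices is the increasing limit of
\[
X_n=\max_{0\le j\le n}\big(A(j+1)-1+d-I_1-\dots-I_j\big)^+ .
\]
As a function of a pair $I_i,I_l$ with $i<l$, this has the form
$\max\{c_1,\,-I_i+\max\{c_2,\,c_3-I_l\}\}$. It is a convex function of the sum of a
decreasing function of $I_i$ and a decreasing function of $I_l$, so it is supermodular.

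It follows that $\E[X_n]=\E[\Phi_n(R_1,\dots,R_n)]$, where $\Phi_n$ is affine in each
$e^{-R_j}$ and has nonnegative mixed second derivatives. Lorentz's inequality (see
\cite[Section~3.9]{MS}) states that, for a bounded continuous supermodular function
$\Phi_n$ and identically distributed $R_j$,
\[
\E[\Phi_n(R_1,\dots,R_n)]\le\E[\Phi_n(R,\dots,R)].
\]
The first part of the proof, applied to a constant intensity $x$, shows that
$\Phi_n(x,\dots,x)\le\Lambda(\hat w(x)+de^x)$. Now let $n\to\infty$.
\end{proof}

The next lemma bounds the loss from rounding in terms of
\[
\gamma(x)=\frac{\Lambda e^{-x}(1-e^{-x})}{2(1-\Lambda e^{-x})}\in[0,\tfrac12].
\]

\begin{lemma}\label{lem:gain}
For $d=0,1$ we have $\E[M_d]+\E[\gamma(R)]\le\E[\hat M_d]$.
\end{lemma}

\begin{proof}
We first condition on $(t_k)$. Since $\Lambda<1$, the sequence $k-t_k$, $k\ge0$, has a
smallest maximizer $\nu$. Then $\nu+d$ maximizes $k-t_{k-d}$. Fix $n\ge\nu+d$ and put
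$M^{(n)}=\max_{0\le k\le n}(\Sigma_k-t_{k-d})$.

Let $\tau$ be the time of the first car after $0$, and suppose that
$\ell\le\tau<\ell+1$ for an integer $0\le\ell<\nu$. For $k\le\ell$ we have
$\Sigma_k=k$. Since $\Sigma_{\nu+d}\ge\nu+d$, these terms of $M^{(n)}$ do not exceed the
term with index $\nu+d$, and they may be omitted. For $k>\ell$ we have
$\Sigma_k=\tau+\Sigma'_{k-\ell}$, where the sequence $\Sigma'$ depends only on the
positions of the cars relative to $\tau$. Let $k^*$ be the smallest maximizer of
$\Sigma'_{k-\ell}-t_{k-d}$ over $\ell<k\le n$, and put $Z_\ell=\Sigma'_{k^*-\ell}$. Then
$Z_\ell$ too depends only on $\ell$ and on those relative positions. By \eqref{ceil},
applied to $k^*$,
\begin{equation}\label{round}
\hat M_d\ge M^{(n)}+\lceil\tau+Z_\ell\rceil-(\tau+Z_\ell).
\end{equation}
If $\tau\ge\nu$, we use only $\hat M_d\ge M^{(n)}$.

Let $\P^0$ be the Palm distribution of the cars, and let $H$ be the gap that precedes
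the car at the origin. By the Palm inversion formula (see \cite[Chapter~1]{BB}), the
pair formed by $\tau$ and the cars as seen from $\tau$ has, on $\{\tau<\infty\}$, the
distribution $\bar q\,1_{\{0<u<H\}}\dd u\dd\P^0$. For every $z$, the function
$\lceil u+z\rceil-(u+z)$ has integral $\frac12$ over $\ell\le u<\ell+1$. Keeping only
the contribution of $\{H\ge\ell+1\}$, we obtain from \eqref{round} that
\begin{align*}
\E[\hat M_d]-\E[M^{(n)}]
&\ge\frac{\bar q}2\sum_{\ell=0}^{\nu-1}\P^0(H\ge\ell+1)
\ge\frac{\bar q}2\int_1^{\nu+1}\P^0(H>u)\dd u\\
&=\tfrac12\P(1<\tau\le\nu+1)
=\tfrac12\E\big[e^{-R_1}-e^{-(R_1+\dots+R_{\nu+1})}\big]\\
&\ge\tfrac12\E\big[e^{-R}(1-e^{-\nu R})\big].
\end{align*}
The last step is H\"older's inequality. By monotone convergence, we may replace
$M^{(n)}$ by $M_d$.

It remains to average over $\nu$. At the ends of successive batches, $k-t_k$ moves as a
random walk whose steps are distributed as $B$ minus an exponential variable with rate
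$\lambda$. This is the random walk of an $M/G/1$ queue with load $\Lambda$. Its number
$\nu'$ of strict ascending ladder epochs therefore satisfies $\P(\nu'\ge k)=\Lambda^k$.
Each ladder epoch is a strict record of $k-t_k$, so $\nu\ge\nu'$. For $0<z\le1$ this
gives
\[
1-\E[z^\nu]\ge1-\E[z^{\nu'}]=\frac{\Lambda(1-z)}{1-\Lambda z}.
\]
Since $\nu$ and $R$ are independent, the lemma follows by taking $z=e^{-R}$.
\end{proof}

\begin{lemma}\label{lem:point}
If $x\ge0$ and $\Lambda m_1(2x)<1$, then $e^x\le m_1(2x)$ and
$\hat w(x)\le w(2x)+\gamma(x)$.
\end{lemma}

\begin{proof}
Write $z=e^{-x}$ and $m_i=m_i(2x)$. From \eqref{mom},
\[
zm_1=\frac{\sinh x}{x}\ge1+\frac{x^2}6,\qquad
z^2m_2\ge1+\frac{2x}3+\frac{x^2}3 .
\]
In particular $e^x\le m_1$, so the term of $\hat w(x)$ that contains $\delta$ is at most
the corresponding term of $w(2x)$. It remains to show that
\begin{equation}\label{todo}
\frac{z^{-2}(2-z)}{1-\rho}\le\frac{m_2}{1-\Lambda m_1}+\frac{z(1-z)}{1-\Lambda z},
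\qquad\text{where }\rho=\Lambda e^x<1.
\end{equation}
Put $u=\rho/(1-\rho)$ and $v=1+2ux$. Then
\[
\frac{1-\rho}{1-\Lambda m_1}=\frac1{1-u(zm_1-1)}\ge1+\frac{x(v-1)}{12},\qquad
\frac{1-\rho}{1-\Lambda z}=\frac1{1+u(1-z^2)}\ge\frac1v .
\]
After multiplication by $z^2(1-\rho)$, we see that \eqref{todo} follows from
\[
(1-z)\Big(1-\frac{z^3}v\Big)\le x\Big(\frac23+\frac x3+\frac{v-1}{12}\Big).
\]
Since $1-z\le x$ and $z^3\le v$, it suffices to show that $x/3+v/12+z^3/v\ge5/12$. By
the inequality of arithmetic and geometric means, and by $e^{-y}\ge(2-y)/e$,
\[
\frac v{12}+\frac{z^3}v\ge\frac{e^{-3x/2}}{\sqrt3}
\ge\frac{2-3x/2}{e\sqrt3}\ge\frac5{12}-\frac x3 .
\]
The last step holds because $9/2<e\sqrt3<24/5$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By convexity, $w(2R)\le\int_0^1w(2q(-t))\dd t$, and likewise for $s$. Hence
\[
\E[w(2R)]\le\E[w(2q(0))]<\infty,\qquad \E[s(2R)]\le\E[s(2q(0))].
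\]
In particular $\Lambda m_1(2R)<1$ almost surely. Lemmas~\ref{lem:slot}, \ref{lem:gain}
and \ref{lem:point} give
\[
\E[M_d]\le\E[\hat w(R)+de^R]-\E[\gamma(R)]\le\E[w(2R)+d\,m_1(2R)].
\]
By Lemma~\ref{lem:dual}, the cases $d=0$ and $d=1$ yield the two assertions.
\end{proof}

\subsection{$\mathbf{B_1}$ (The factor two is needed)}

Since $W\le S$ and $w\le s$, the next theorem shows that both parts of
Theorem~\ref{thm:two} fail with any smaller factor. For $\theta=1$, it also shows that
monotonicity cannot be omitted from Theorem~\ref{thm:mon}.

\begin{theorem}\label{thm:sharp}
Consider behavior type B$_1$, any batch size distribution with $\E[B^2]<\infty$, and any
$\theta\in[1,2)$. There exist an arrival rate $\lambda$ and an MMPP, whose rates $q_i$
take only two values, such that
\[
\sum_{i=1}^N\pi_i\,s(\theta q_i)<\E[W]<\infty .
\]
\end{theorem}

\begin{proof}
We write $\fr{x}$ for the fractional part of $x$.

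\emph{Step 1: a lower bound.} Let $\tau_1<\tau_2<\cdots$ be the times of the cars after
$\tau_0=0$. In each gap, a saturated minor road wastes exactly the fractional part, so
\[
\Sigma_k=k+\sum_{j\ge1:\ \tau_j<\Sigma_k}\fr{\tau_j-\tau_{j-1}}.
\]
We keep only the terms with $\tau_j<k$. Replacing $\tau_1-\tau_0$ by the full gap before
the first car changes the sum by at most $1$. By Campbell's formula,
$\E[\Sigma_k]\ge kb-1$ for every $b$ with $1\le b\le1+\bar q\,\E^0[\fr H]$. If
$\Lambda b<1$, Lemma~\ref{lem:dual} and Jensen's inequality give
\begin{equation}\label{lower}
\E[W]\ge\E\Big[\sup_{k\ge0}(kb-t_k)\Big]-1
=\frac{\delta b+\Lambda b^2/2}{1-\Lambda b}-1 .
\end{equation}

\emph{Step 2: a periodic intensity.} Choose a rational $p\in(0,1)$ such that
$\beta:=1-3\sqrt p>\theta/2$. For small $\bar q>0$, let
\[
\Delta=1-\sqrt p\,\bar q,\qquad
q(t)=\frac{\bar q}p\,1_{\{\fr{U+t/\Delta}<p\}},
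\]
with $U$ uniform on $(0,1)$. This intensity is stationary, and its law is invariant
under reflection. It consists of pulses of length $p\Delta$ and mass $\bar q\Delta$,
which repeat slightly faster than once per critical headway.

Under $\P^0$, the gap $H$ is distributed as the gap that follows the car at the origin.
That car lies in a pulse, and given the intensity the other cars form a Poisson process.
Suppose that the next car comes $K\ge0$ pulses later. Then
\[
e^{-(k+1)\bar q\Delta}\le\P^0(K>k)\le e^{-k\bar q\Delta},\qquad k=0,1,\dots
\]
So, as $\bar q\downarrow0$, the variable $\bar qK$ converges in distribution to a unit
exponential variable, and its mean tends to $1$. The gap differs from
$K\Delta=K-\sqrt p\,\bar qK$ by at most $p$. If $\bar qK>\sqrt p$, it therefore lies
below the integer $K$, at a distance of at most $\sqrt p\,\bar qK+p$. In all cases its
fractional part is at least $1_{\{\bar qK>\sqrt p\}}-\sqrt p\,\bar qK-p$. Hence
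\[
\liminf_{\bar q\downarrow0}\E^0[\fr H]\ge e^{-\sqrt p}-\sqrt p-p>\beta,
\]
and for small $\bar q$ we may take $b=1+\beta\bar q$.

\emph{Step 3: heavy traffic on the minor road.} Choose $\alpha\in(0,p)$ so small that
\[
\beta':=\frac{\theta/2}{1-\theta\alpha/(2p)}<\beta .
\]
Put $\Lambda=1-\varepsilon$ and $\bar q=\alpha\varepsilon$, and let
$\varepsilon\downarrow0$. From \eqref{lower},
\[
\liminf\ \varepsilon\,\E[W]\ge\frac{\delta+1/2}{1-\alpha\beta}
\ge(\delta+\tfrac12)(1+\alpha\beta).
\]
From \eqref{PK} and $m_1(q)=1+q/2+O(q^2)$,
\[
\varepsilon\,\E[s(\theta q(0))]\to
(\delta+\tfrac12)\Big(1-p+\frac p{1-\theta\alpha/(2p)}\Big)
=(\delta+\tfrac12)(1+\alpha\beta').
\]
We can therefore fix $\varepsilon>0$ such that $\E[s(\theta q(0))]$ is finite and
strictly smaller than $\E[W]$.

\emph{Step 4: approximation by an MMPP.} Take $N$ such that $pN$ is an integer. Let $J$
run around a cycle of $N$ phases, moving one step at rate $N/\Delta$. Give $pN$
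consecutive phases the rate $\bar q/p$, and the others the rate $0$. The resulting
intensity $q^{(N)}$ is invariant in law under reflection, and $q^{(N)}(0)$ has the same
distribution as $q(0)$.

Start the chain $\lfloor NU\rfloor$ steps after the first phase with a positive rate. By
the law of large numbers, $\P(q^{(N)}(t)\ne q(t))\to0$ as $N\to\infty$, for each
$t\ge0$. Hence the two streams can be coupled so that, on any bounded interval
$[0,t]$, they agree with probability tending to $1$. For fixed $n$ and $C$, the variable
$\min\{C,\max_{k\le n}(\Sigma_k-t_k)\}$ depends only on $(t_k)$ and on the cars in
$[0,C+t_n]$, so its mean converges. Letting $n,C\to\infty$ and using
Lemma~\ref{lem:dual}, we find that the lower limit of $\E[W]$ as $N\to\infty$ is at
least its value for the periodic intensity. The strict inequality of Step 3 thus holds
for large $N$. Finally, $\E[W]\le w(\bar q/p)<\infty$, because adding cars increases $W$.
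\end{proof}

\begin{remark}
In this construction the major road is light and the minor road is nearly saturated, and
the excess that we prove is small relative to the total delay. It is not small relative
to the delay that the major road causes. For $\theta=1$, the same estimates show that
the ratio of $\E[W]-w(0)$ to its estimate $\sum_i\pi_iw(q_i)-w(0)$ can exceed any number
below $2$, since $\beta/\beta'\to2$ as first $\alpha$ and then $p$ tend to $0$.
\end{remark}

\begin{remark}
We do not know whether Theorem~\ref{thm:two} extends to B$_3$, where fixed slots are not
available. Nor do we know whether Theorem~\ref{thm:mon} extends to all reversible
background processes.
\end{remark}

\subsection{$\mathbf{B_2}$ (Inconsistent behavior)}\label{sec:B2}

Under B$_2$ a passing car can help, because it lets the driver draw a new critical
headway. It was observed in \cite{ABMN} that the capacity then need not be monotone in
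$q$. This rules out a general analogue of Theorem~\ref{thm:mon} or
Theorem~\ref{thm:two}.

\begin{proposition}
For behavior type B$_2$, there is a model with two phases that is unstable, although
$\sum_i\pi_iw(\theta q_i)<\infty$ for every $\theta\ge1$.
\end{proposition}

\begin{proof}
Let $\P(T=0)=1/10$, $\P(T=1)=9/10$ and $\Lambda=1$. Whatever the cars do, a service time
is at most the number of draws before the first zero, which is geometric. In a Poisson
stream its mean is (see \cite{ABMN})
\[
m_1(q)=\frac{1-\E[e^{-qT}]}{q\,\E[e^{-qT}]}=\frac{9(1-e^{-q})}{q(1+9e^{-q})}.
\]
So $m_1(0)=0.9$ and $m_1(q)\le0.9$ for $q\ge10$, whereas $m_1(2)>1.7$. Take $q_1=0$,
$q_2=10$, $\mu_{12}=\kappa$ and $\mu_{21}=4\kappa$, so that $\bar q=2$. By \eqref{PK},
$w(\theta q_i)<\infty$ for $i=1,2$ and all $\theta\ge1$.

Now let $\kappa\to\infty$. From either initial phase, the likelihood
$\E[q(\tau_1)\cdots q(\tau_k)\exp(-\int_0^tq(u)\dd u)]$ of given car times
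$0<\tau_1<\dots<\tau_k<t$ tends to $2^ke^{-2t}$. By Scheff\'e's lemma, the cars converge
in total variation, on bounded intervals, to a Poisson process with rate $2$. For large
$\kappa$, the conditional mean of each service time given the past therefore exceeds
$1.5$, and its conditional second moment is bounded. By the strong law for martingales,
the first $n$ services take at least $1.5n-o(n)$ time units, whereas the first $n$
drivers arrive within $n+o(n)$ time units. So the waiting times tend to infinity.
\end{proof}

\section{Numerical results}\label{sec:num}

We use the parameters of Example~1 in \cite{ABN}. There are two phases, with mean
durations of $240$ and $60$ seconds, and $q_2=3q_1$. On the minor road, $\Lambda=200$
vehicles per hour. For B$_1$ the critical headway is $7$ seconds. For B$_3$ it is $6.22$
or $14$ seconds, with probabilities $0.9$ and $0.1$. The batch size is equal to $1$
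($\delta=0$), uniform on $\{1,\dots,7\}$ ($\delta=2$), or uniform on $\{1,7\}$
($\delta=21/8$).

\subsection{Example 1: the accuracy of the bound}

For $\bar q=70$ veh/h we have $q_1=50$ and $q_2=150$ veh/h. Table~\ref{tab} compares the
exact mean waiting times reported in \cite[Table~1]{ABN} with the bound of
Theorem~\ref{thm:mon}, evaluated from \eqref{mom} and \eqref{PK}. In all six cases the
bound exceeds the exact value by about one percent or less.

\begin{table}[ht]
\centering
\begin{tabular}{|c|rr|rr|rr|}
\hline
 & \multicolumn{2}{c|}{$B=1$} & \multicolumn{2}{c|}{$B\in\{1,\dots,7\}$}
 & \multicolumn{2}{c|}{$B\in\{1,7\}$}\\
 & $\E[W]$ & bound & $\E[W]$ & bound & $\E[W]$ & bound\\
\hline
B$_1$ & 2.82 & 2.83 & 28.52 & 28.64 & 36.55 & 36.71\\
B$_3$ & 3.35 & 3.38 & 29.43 & 29.60 & 37.58 & 37.80\\
\hline
\end{tabular}
\caption{Mean waiting times (seconds) and the bound \eqref{rule}, for $\bar q=70$ veh/h.}
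\label{tab}
\end{table}

\subsection{Example 2: the impact of an overloaded regime}

For $\bar q=420$ veh/h we have $q_2=900$ veh/h. Under B$_1$ this regime has load
$\Lambda m_1(q_2)\approx1.06$, so \eqref{rule} is infinite. The exact mean waiting time
without batches is only $12.73$ seconds \cite[Table~1]{ABN}, because the queue drains
during the light phases. The rule is thus safe here, but it carries no information about
the steady state. The finite-horizon bound \eqref{finite} remains finite, but for
steady-state delays the exact analysis of \cite{ABN} is needed.

\end{document}
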